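\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{An exponential advantage of staged $L^2$-regularization\\ for neural Stein critics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural Stein critic is trained under an $L^2$ penalty of weight $\lambda$. In experiments, lowering $\lambda$ during training can beat all fixed choices of $\lambda$, by a margin that grows with the dimension $d$. We prove that this advantage can be exponential. For two-layer critics of finite width trained by gradient flow, we construct alternatives on which geometric staging learns the optimal critic from $O(\log d)$ samples, the fewest possible for any method. The best fixed weight needs $\Theta(d)$ samples, even if an oracle chooses the weight, the stopping time and a final rescaling. More generally, among all non-increasing schedules that lower $\lambda$ by a total factor of at most $\rho$, the best sample size is $\log d+d/\rho^2$ up to a factor $\log^2(e\rho)$, and geometric staging attains it. The gap carries over to the power of the goodness-of-fit test at a fixed test size. The guarantee for staging holds for general smooth 2-homogeneous blockwise critics, and it persists for all time after training leaves the lazy regime.
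\end{abstract}

{\small{\bf Keywords:} Stein Discrepancy, Goodness-of-fit Test, Annealing, Feature Learning, Sample Complexity}

\section{Introduction}

A Stein critic is a vector field that shows where a data distribution $p$ departs from a model $q$. It can be learned from samples of $p$ and the score of $q$, with no normalizing constant, by training a neural network on the Stein discrepancy with an $L^2$ penalty \cite{hu,grathwohl}. The weight $\lambda$ of the penalty only rescales the population minimizer, so it might seem to be irrelevant.

Repasky, Cheng and Xie \cite{rcx} showed that $\lambda$ governs the training dynamic. A large $\lambda$ makes training lazy, and the critic then follows kernel regression with the Neural Tangent Kernel (NTK). They proposed to start with a large $\lambda$ and to lower it geometrically. On Gaussian mixtures, this staging matched the best fixed weight in dimension 2 and clearly beat all the fixed weights tried in dimension 25. Their theorems concern one fixed, large $\lambda$, and they asked for a guarantee under decreasing $\lambda$ and for the optimal way to decrease it. Behind both requests is a more basic question. \emph{Can a schedule achieve something that no well-tuned constant can?}

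We show that it can. Call $\rho=\lambda_{\rm init}/\lambda_{\rm term}$ the \emph{range} of a schedule. We exhibit a problem on which the number of samples needed by the best schedule of range at most $\rho$ is
\begin{equation}\label{eq:law}
n\ \asymp\ \log d+\frac{d}{\rho^2},\qquad\text{up to a factor }\log^2(e\rho).
\end{equation}
At the two ends there is no extra factor: $n\asymp d$ for a fixed weight ($\rho=1$), and $n\asymp\log d$ when $\rho\ge d^{0.51}$.

The reason is that $\lambda$ has two jobs. It must be large while the discrepancy is being learned. Otherwise the neurons collapse onto a few directions before the penalty is felt, and they never separate again. It must also be small at the end. Otherwise each of the many coordinates in which the model is correct contributes an error of order $1/n$. In high dimension no constant does both jobs. A schedule does them in turn, because a critic that has been learned remains accurate while $\lambda$ is lowered slowly. Our contributions are the following.
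\begin{enumerate}
\item We prove that geometric staging keeps the critic accurate for all time and removes its noise at an exponential rate, from $O(\log d)$ samples (Theorem~\ref{thm:staged}). The data may have dependent coordinates, the networks may be deep, and the parameters move arbitrarily far from initialization.
\item We prove a lower bound that holds simultaneously for all non-increasing schedules and all stopping times, for two-layer critics with any smooth universal activation on the circle. This gives \eqref{eq:law}, and with it the exponential separation and the near-optimality of geometric staging (Theorem~\ref{thm:main}).
\item We deduce that, at a test size independent of $d$, the staged critic has power close to one while every fixed-weight critic has power at most twice the significance level (Corollary~\ref{cor:power}).
\end{enumerate}

\subsection{Related works}

Stein discrepancies \cite{gorham} lead to goodness-of-fit (GoF) tests with kernel critics \cite{liu,chwialkowski} and with neural critics \cite{grathwohl,rcx}. Statistical rates for the closely related implicit score matching loss are known for empirical risk minimizers \cite{yakovlev}. Such results do not involve the training path, so they cannot distinguish between schedules.

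The output scale of a network interpolates between lazy and rich training \cite{lazy,woodworth}. Yeom, Ha and Lee \cite{yeom} show that an intermediate fixed scale can be the best one. In our problem every fixed scale fails. For linear models with sparse or group-sparse parameterizations, early stopping from a small fixed scale already attains the sparse rates \cite{vaskevicius,group}. Our lower bound shows that this does not extend to nonlinear neurons.

For homogeneous critics, geometric staging is a change of variables away from weight decay, much as an exponential learning rate is for scale-invariant networks \cite{liarora}. Weight decay from a large initialization has been studied for its late implicit bias \cite{lyu}, and for the condensation of neurons \cite{xu}. It is also known to induce group sparsity in gated models \cite{kolb}. Wei et al.\ \cite{wei} separate the global minimizer under weight decay from the NTK, with $O(d)$ against $\Omega(d^2)$ samples. Our separation is between actual training paths, and the losing side contains every scale and stopping time, including the rich regime. We know of no earlier separation of this kind.

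The early alignment of neurons at small scale was described in \cite{maennel,kumar}. That it can lead to spurious limits was proved for ReLU regression by Boursier and Flammarion \cite{boursier}, and with weight decay in \cite{bbel}. Proposition~\ref{prop:trap} uses the same phenomenon. What we add is a barrier that works for every schedule, is stable under sampling, and makes the critic nearly orthogonal to the target at all times. The 2-homogeneous neurons are those of \cite{chizatbach,conic}. The first step in the proof of Theorem~\ref{thm:staged} is a comparison argument familiar from NTK analyses such as \cite{ji}.

\subsection{Notation}

We write $\E_p$ for expectation under $p$, and $\hE$ for the average over $n$ i.i.d.\ training samples from $p$. The inner product and norm of $L^2(p)$ are $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$, and $|\cdot|$ is the Euclidean norm. On $\T=\R/2\pi\mathbb Z$, integrals, densities, the norm $\|\cdot\|_2$ and the Fourier coefficients $\hat h(k)$ refer to the uniform probability measure, and $h^\circ=h-\hat h(0)$. The positive constants $c,C$ may change from line to line.

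\section{Background}

\subsection{$L^2$ Stein critic}

Let $p,q$ be positive densities on a domain of $\R^d$ or on $\T^d$, with scores $\s_p=\nabla\log p$ and $\s_q=\nabla\log q$. For $\f=(f_1,\dots,f_d)$, the Stein operator is
\[
T_q\f=\sum_{i=1}^dT_if_i,\qquad T_ih:=(\s_q)_i\,h+\partial_ih .
\]
Put $\f^*=\s_q-\s_p$, which we assume to be in $L^2(p)$. When boundary terms vanish, integration by parts gives $\E_pT_q\f=\langle\f,\f^*\rangle_p$. The loss $\E_p(-T_q\f+\frac\lambda2|\f|^2)$ is therefore minimized when $\lambda\f=\f^*$. As in \cite{rcx}, we call $\f^*$ the scaleless optimal critic and $\lambda\f$ the scaleless critic.

\subsection{Goodness-of-Fit tests}

To test $H_0:p=q$, one averages $T_q\f$ over fresh samples and rejects when the average is large. Since $\E_qT_q\f=0$, the quality of a critic for this purpose is measured by
\[
\SNR(\f):=\frac{\E_pT_q\f}{\|T_q\f\|_q}\qquad(0/0:=0).
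\]
This is a population analogue of the power proxy in \cite{rcx}.

\section{Method}

\subsection{Blockwise neural Stein critic}

Each output coordinate has its own network, which we call a block. Thus $\f(\cdot,\theta)=(F_1(\theta_1),\dots,F_d(\theta_d))$, where $F_i(\theta_i)$ is a function of $x$. The initialization is independent of the data.

\begin{assumption}\label{as:net}
For each $i$ there is a separable Hilbert space $H_i$ of $C^1$ functions such that the following hold.

(C1) For $h\in H_i$, $\sup|h|\le\|h\|_{H_i}$, $\sup|T_ih|\le\|h\|_{H_i}$, and $\E_pT_ih=\langle h,f_i^*\rangle_p$.

(C2) The map $F_i:\R^P\to H_i$ satisfies $F_i(a\theta)=a^2F_i(\theta)$ for $a\ge0$. Its derivative $\partial F_i$ is $b$-Lipschitz in operator norm, where $b\ge1$.

(C3) $|\theta_i(0)|=1$ and $F_i(\theta_i(0))=0$.
\end{assumption}

By (C2), $\|\partial F_i(\theta)\|\le b|\theta|$ and $\|F_i(\theta)\|_{H_i}\le b|\theta|^2/2$. If a network $\mathcal N(\cdot\,;u)\in H_i$ of any depth is smooth in a unit vector $u$, then $|\theta|^2\mathcal N(\cdot\,;\theta/|\theta|)$ satisfies (C2). The difference of two identically initialized copies gives (C3). Blocks are natural when $p$ and $q$ are Markov random fields on a common graph. In that case $f_i^*$ depends only on the neighborhood of $i$, and it vanishes unless a potential involving $i$ is misspecified.

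\subsection{Staged-$\lambda$ regularization in training}

A \emph{schedule} is any non-increasing function $\lambda:[0,\infty)\to(0,\infty)$. Its range at time $t$ is $\lambda(0)/\lambda(t)$. Training is the gradient flow of the empirical loss,
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla\hat L_{\lambda(t)}(\theta),\qquad
\hat L_\lambda(\theta)=\hE\Big(-T_q\f(\cdot,\theta)+\frac\lambda2|\f(\cdot,\theta)|^2\Big),
\end{equation}
and its output is the scaleless critic $\g(t)=\lambda(t)\f(\cdot,\theta(t))$. The \emph{geometric schedule} with initial hold $\tau\ge0$ is
\begin{equation}\label{eq:geo}
\bar\lambda(t)=\Lambda\,e^{-2\kappa(t-\tau)_+}.
\end{equation}

\subsection{Evaluation metrics}

We call a critic $\g$ \emph{$\epsilon$-accurate} if
\[
\|\g-\f^*\|_p\le\epsilon\|\f^*\|_p\quad\text{and}\quad\SNR(\g)\ge(1-\epsilon)\SNR(\f^*).
\]
We call it \emph{$\epsilon$-uninformative} if
\[
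|\langle\g,\f^*\rangle_p|\le\epsilon\|\g\|_p\|\f^*\|_p\quad\text{and}\quad|\SNR(\g)|\le\epsilon\,\SNR(\f^*).
\]
The latter property is invariant under rescaling. It implies $\|a\g-\f^*\|_p^2\ge(1-\epsilon^2)\|\f^*\|_p^2$ for every $a\in\R$, so no multiple of $\g$ does much better than the zero critic.

\section{Theory of staged training}

The proofs are in Section~\ref{sec:proofs} and Appendix~\ref{app}.

\subsection{Evolution of a block under an arbitrary schedule}\label{sec:evol}

The blocks in \eqref{eq:flow} share only the schedule and the stopping time. We fix a block and drop its index. With $U(\theta)=\hE\,TF(\theta)$ and $Q(\theta)=\hE\,F(\theta)^2$, its dynamic is
\begin{equation}\label{eq:block}
\dot\theta=\nabla U(\theta)-\tfrac12\lambda(t)\nabla Q(\theta).
\end{equation}
Its sampling error is
\[
\delta_i:=\sup_{\|h\|_{H_i}\le1}\max\big\{|(\hE-\E_p)T_ih|,\ |(\hE-\E_p)h^2|\big\}.
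\]

\begin{lemma}\label{lem:conc}
Under (C1), $\E\delta_i^2\le2/n$, and $\Pr[\delta_i>(1+y)/\sqrt n]\le2e^{-y^2/2}$ for $y\ge0$.
\end{lemma}

\begin{lemma}\label{lem:evol}
Under Assumption~\ref{as:net}, for every schedule, \eqref{eq:block} has a unique solution on $[0,\infty)$, and:

(a) $U(\theta(t))\ge\int_0^t|\dot\theta|^2ds+\frac12\lambda(t)Q(\theta(t))$.

(b) If $f_i^*=0$, then $\|F(\theta(t))\|_H\le b^2\delta_it\,e^{2b\delta_it}$.

(c) Let $t_*=(15b^2\max\{1,\lambda(0)\})^{-1}$. On $[0,t_*]$, $\|F(\theta(t))\|_H\le4b^2t$, and $|\dot\theta|\ge\frac12|\nabla U(\theta(0))|$ almost everywhere.
\end{lemma}

\subsection{Geometric staging beyond the lazy regime}\label{sec:upper}

We need the nonzero coordinates of $\f^*$ to be well approximated by the tangent features at time zero. This plays the role of the NTK alignment condition in \cite{rcx}. Nothing is assumed about later kernels.

\begin{assumption}\label{as:align}
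There are $S\subset\{1,\dots,d\}$, $R\ge1$ and $0<\gamma\le1$ such that $f_i^*=0$ for $i\notin S$, and for each $i\in S$ some $v_i$ with $|v_i|\le R$ satisfies $\|\partial F_i(\theta_i(0))v_i-f_i^*\|_p\le\gamma$.
\end{assumption}

The set $S$ is unknown to the algorithm. In \eqref{eq:geo} we take
\begin{equation}\label{eq:par}
\Lambda=\frac{2bR^2}{\gamma},\qquad\kappa=\frac{\gamma^2}{\Lambda},\qquad t_0=\frac1{28b\gamma},\qquad\tau\in\{0,t_0\}.
\end{equation}

\begin{theorem}\label{thm:staged}
Under Assumptions~\ref{as:net}--\ref{as:align}, there is a constant $C$, polynomial in $b$, $R$ and $1/\gamma$, with the following property. Let $0<\omega<1/2$ and $n\ge C\log(2d/\omega)$. With probability at least $1-2\omega$, for every $t\ge t_0$ and every schedule with $\sup_{[0,t]}|\lambda/\bar\lambda-1|\le1/(C\sqrt t)$,
\begin{gather}
\|g_i(t)-f_i^*\|_p\le7\gamma\quad\text{and}\quad\|g_i(t)\|_{H_i}\le20b\Lambda\qquad(i\in S),\label{eq:signal}\\
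\sum_{i\notin S}\|g_i(t)\|_{H_i}^2\le\frac{Cd}{\omega n}\cdot\frac{\log^2(e\rho)}{\rho^{2-\nu}}.\label{eq:null}
\end{gather}
Here $\rho=\Lambda/\bar\lambda(t)$ and $\nu=\min\{1/200,\ C\sqrt{\log(2d/\omega)/n}\}$.
\end{theorem}

For $\lambda=\bar\lambda$ the theorem applies to all $t\ge t_0$. After time $O(\log d)$, the squared error stays below $(49|S|+1)\gamma^2$ forever, so no early stopping is needed. This is not lazy training: if $\|f_i^*\|_p>7\gamma$, then \eqref{eq:signal} forces $|\theta_i(t)|^2\ge c/\lambda(t)\to\infty$.

\begin{remark}[Discrete stages]
The rule of \cite{rcx} multiplies $\lambda$ by $\beta<1$ after each stage. With stages of length $\log(1/\beta)/(2\kappa)$ and $\tau=0$, it satisfies $1\le\lambda/\bar\lambda\le1/\beta$. The theorem therefore covers this rule up to time $O(\log d)$ when $1-\beta\le c/\sqrt{\log d}$.
\end{remark}

\subsection{Two obstacles for two-layer critics}\label{sec:lower}

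From now on the model $q$ is uniform on $\T^d$, so $T_q\f=\nabla\cdot\f$. The data differ from the model in one unknown coordinate $j$:
\begin{equation}\label{eq:alt}
p(x)=p^{(j)}(x):=p_1(x_j),\qquad\tfrac12\le p_1\le\tfrac32 .
\end{equation}
Block $i$ reads $z=x_i$ and has $2m$ neurons with weights $r_a(\cos u_a,\sin u_a)\in\R^2$:
\begin{equation}\label{eq:net}
F(\theta)(z)=\sum_{a=1}^{2m}\sigma_ar_a^2\,\psi(z-u_a),\qquad\sigma_a=1\ \ (a\le m),\quad\sigma_a=-1\ \ (a>m).
\end{equation}
All weights $\theta\in\R^{4m}$ are trained. When $\psi(z)$ is a function of $\cos z$, this is a two-layer network on the input $(\cos z,\sin z)$. It is the smooth analogue of a ReLU network with balanced layers, which corresponds to $\psi=\max\{\cos,0\}$.

\begin{assumption}\label{as:psi}
The activation $\psi:\T\to\R$ is $C^\infty$ and universal, meaning that $\hat\psi(k)\ne0$ for $k\ne0$. Initially $r_a^2=1/(2m)$ and $u_{a+m}=u_a$, and the angles $u_1,\dots,u_m$ of all blocks are independent and uniform.
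\end{assumption}

Assumption~\ref{as:net} then holds with $\|h\|_H^2=4\sum_k(1+k^2)^3|\hat h(k)|^2$ and a constant $b$ that depends only on $\psi$. Indeed, one neuron is a 2-homogeneous map $\R^2\to H$ that is smooth away from the origin, so its derivative is Lipschitz. By Cauchy--Schwarz, the sum \eqref{eq:net} has the same Lipschitz constant.

The first obstacle is that a schedule which starts small never recovers, however many samples it has.

\begin{proposition}[Collapse]\label{prop:trap}
Under Assumption~\ref{as:psi}, let $0<\epsilon<1/2$. There are a density $p_1$ as in \eqref{eq:alt}, whose logarithm is a nonconstant trigonometric polynomial, and a constant $C\ge1$, both depending only on $\psi$ and $\epsilon$, with the following property. For any $m\ge1$ and $n\ge C$, with probability at least $0.98$, every schedule with
\[
\lambda(0)\le\lambda_m:=1/(Cm^C)
\]
gives an $\epsilon$-uninformative critic at every time $t\ge0$.
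\end{proposition}

The second obstacle is that the blocks $i\ne j$ learn noise and never unlearn it. The empirical Stein loss rewards steep spikes at the data points, and spikes can be small in $L^2$. The next lemma limits how much noise can be hidden in this way.

\begin{lemma}\label{lem:bern}
Under Assumption~\ref{as:psi}, there is $B_m\ge2$ such that every $F$ of the form \eqref{eq:net} satisfies $\|F^\circ\|_H\le B_m\|F^\circ\|_2$, and hence $\|F\|_H\le B_m\|F\|_2$. For $\psi(z)=3/(5-4\cos z)$ one can take $B_m=Cm^3$.
\end{lemma}

\begin{proposition}[Noise floor]\label{prop:noise}
Under Assumption~\ref{as:psi}, let $d\ge2$. There is $c>0$, depending only on $\psi$, such that with probability at least $1-e^{-cd}$, for all schedules and all $t\ge0$,
\[
W(t):=\Big(\sum_{i\ne j}\|F(\theta_i(t))^\circ\|_2^2\Big)^{1/2}\ge\frac{c\min\{t,t_*\}}{B_m}\sqrt{\frac dn}.
\]
\end{proposition}

\subsection{Separation and optimality}\label{sec:main}

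Combining Theorem~\ref{thm:staged} with the two obstacles gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:psi}, let $0<\epsilon<1/2$, and let $p_1$ be as in Proposition~\ref{prop:trap}. There are constants $C,\Lambda,\kappa,\tau$ depending only on $\psi$ and $\epsilon$, and constants $C_m$ depending also on $m$, such that the following hold for all $d\ge2$, $j\le d$ and $\rho\ge1$.

(i) \emph{Geometric staging.} Let $m\ge C$, and run \eqref{eq:geo} up to the time $t=\tau+\log\rho/(2\kappa)$, when its range is $\rho$. Suppose that
\[
n\ge C\Big(\log d+\frac d{\rho^2}\Big)\log^2(e\rho),\qquad\text{or that}\qquad\rho\ge d^{0.51}\ \text{ and }\ n\ge C\log d .
\]
Then $\g(t)$ is $\epsilon$-accurate with probability at least $0.9$.

(ii) \emph{All schedules.} Let $m\ge1$ and $C_m\le n\le d/(C_m\rho^2)$. With probability at least $0.9$, $\g(t)$ is $\epsilon$-uninformative simultaneously for all schedules and all times $t$ with $\lambda(0)/\lambda(t)\le\rho$.

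(iii) \emph{All methods.} If $d\ge50$ and $n\le\log d$, then for any estimator $\hat\g$ there is an index $j$ such that $\|\hat\g-\f^*\|_p>\frac13\|\f^*\|_p$ with probability at least $0.9$ under $p=p^{(j)}$.
\end{theorem}

Taking $\rho=1$ in (i) and (ii) shows that the best fixed weight has sample complexity $\Theta(d)$. Parts (i) and (iii) show that staging has the optimal sample complexity $\Theta(\log d)$. Since (ii) holds on a single event, the schedule and the stopping time may depend on the data and on $p$. It covers the adaptive staging rules of \cite{rcx}. It also covers time-varying learning rates, which only reparameterize the flow.

Part (i) is uniform in the width. The lower bound on the error also extends to widths that grow with $d$.

\begin{corollary}\label{cor:width}
In the same setting, let $n,d\ge C$ and $m\ge1$. With probability at least $0.9$, for all schedules and all $t\ge0$,
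\[
\|\g(t)-\f^*\|_p\ge\min\Big\{(1-\epsilon)\|\f^*\|_p,\ \frac{\lambda_m}{CB_m}\,\frac{\lambda(t)}{\lambda(0)}\sqrt{\frac dn}\Big\}.
\]
\end{corollary}

For $\psi(z)=3/(5-4\cos z)$, a fixed weight thus needs $nm^C\ge cd$. Either the sample size or the width of each block must be polynomial in $d$.

\begin{remark}[Weight decay]
For a differentiable schedule, $w=\sqrt\lambda\,\theta$ satisfies $\g=\f(\cdot,w)$ and
\[
\dot w=-\nabla\hat L_1(w)+\frac{\dot\lambda}{2\lambda}\,w .
\]
So a fixed $\lambda$ is an initialization scale, and geometric staging is constant weight decay. In these terms, weight decay from a large initialization needs exponentially fewer samples than early stopping from any initialization scale. By Proposition~\ref{prop:trap}, weight decay from a small initialization fails as well.
\end{remark}

\section{Application to Goodness-of-Fit testing}\label{sec:gof}

Given a trained critic $\g$, let $\hat T$ be the average of $T_q\g$ over $n_{\rm GoF}$ fresh samples. We reject $H_0$ when
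\begin{equation}\label{eq:test}
\hat T>\|T_q\g\|_q\big/\sqrt{\alpha\,n_{\rm GoF}} .
\end{equation}
The threshold depends only on the critic and the model. The test has level at most $\alpha$ by Chebyshev's inequality.

\begin{corollary}\label{cor:power}
Take $\epsilon=1/50$ and $m\ge C$ in Theorem~\ref{thm:main}. Let $0<\alpha<1/2$ and $n_{\rm GoF}=\lceil25/(\alpha\,\SNR(\f^*)^2)\rceil$, which does not depend on $d$. Suppose that
\[
\max\{C_m,C\log d\}\le n\le d/C_m .
\]
With probability at least $0.8$ over training, both of the following hold. The geometrically staged critic with range $d^{0.51}$ has power at least $1-\alpha/10$. For every fixed $\lambda>0$ and every stopping time, the power is at most $2\alpha$.
\end{corollary}

This is the comparison made in the experiments of \cite{rcx}, where critics trained on samples of one size are ranked by their power on a smaller test sample. The separation is in the training size. We do not claim that fixed-weight critics remain powerless when the test size also grows.

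\section{Discussion}

Staging is more than a way to speed up training or to avoid tuning $\lambda$. On our problem it reaches critics that lie on no fixed-weight training path. Both ends of the recipe in \cite{rcx} are necessary: the weight must start above a threshold, and it must then fall by a factor of order at least $\sqrt{d/n}$. No other schedule of the same range improves the sample size of the geometric one by more than a factor of order $\log^2(e\rho)$.

The results have limits. They concern gradient flow, and not Adam or large step sizes. They use one block per output coordinate, with a common schedule and stopping time, so selecting blocks individually on validation data is a different procedure that the lower bound does not cover. The lower bound is proved for explicit alternatives on the torus, with large constants, and we do not claim that staging helps on every problem. It would be interesting to find the size of the gap for fully connected critics, and the optimal dependence on the accuracy.

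\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Sections~\ref{sec:evol}--\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:evol}]
The vector field is locally Lipschitz in $\theta$, and $\lambda$ is bounded and measurable. Since $U$ and $Q$ are homogeneous of degrees 2 and 4,
\begin{equation}\label{eq:euler}
\tfrac d{dt}|\theta|^2=4U-4\lambda Q .
\end{equation}
As $U\le b|\theta|^2/2$, the solution exists for all time.

(a) Along the flow, $\dot U-\frac12\lambda\dot Q=|\dot\theta|^2$, and $U=Q=0$ at time zero. Since $Q\ge0$ and $\lambda$ is non-increasing, integration by parts gives $\int_0^t\lambda\dot Q\,ds\ge\lambda(t)Q(\theta(t))$.

(b) Here $\E_pTh=0$ on $H$, so $U\le\delta_i\|F\|_H\le b\delta_i|\theta|^2/2$. By \eqref{eq:euler}, $|\theta(t)|\le e^{b\delta_it}$. Hence
\[
\|F(\theta(t))\|_H\le be^{b\delta_it}|\theta(t)-\theta(0)| .
\]
By Cauchy--Schwarz and (a), $|\theta(t)-\theta(0)|^2\le tU(\theta(t))\le t\delta_i\|F(\theta(t))\|_H$. The two inequalities give (b).

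(c) Put $y=|\nabla U(\theta(0))|\le b$ and $L=5b^2\max\{1,\lambda(0)\}$. While $|\theta-\theta(0)|\le1$, we have $\|F\|_H\le2b|\theta-\theta(0)|$ and $\|\partial F\|\le2b$. Since $\frac12|\nabla Q|\le\|F\|_H\|\partial F\|$, it follows that
\[
|\dot\theta-\nabla U(\theta(0))|\le L|\theta-\theta(0)| .
\]
For $t\le t_*=1/(3L)$, Gr\"onwall's inequality gives
\[
|\theta(t)-\theta(0)|\le y(e^{Lt}-1)/L\le\min\{2yt,\ y/(2L)\}<1 .
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:staged}]
Let $\delta=(1+\sqrt{2\log(2d/\omega)})/\sqrt n$. By Lemma~\ref{lem:conc} and Markov's inequality, with probability at least $1-2\omega$,
\[
\max_i\delta_i\le\delta\qquad\text{and}\qquad\sum_i\delta_i^2\le\frac{2d}{\omega n}.
\]
We work on this event, and take $C$ so large that $\delta\le\gamma^2/(220b^2\Lambda^2)$. Write $\lambda=(1+\chi)\bar\lambda$ on $[0,t]$. For large $C$ we have $|\chi|\le1$.

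\medskip\noindent\underline{Blocks outside $S$}:
We have $\lambda(t)\le2\Lambda/\rho$. Also $t\le\log(e\rho)/(2\kappa)$, because $2\kappa t_0\le1$. Lemma~\ref{lem:evol}(b) gives
\[
\|g_i(t)\|_H^2\le\frac{b^4\Lambda^2}{\kappa^2}\,\delta_i^2\,\frac{\log^2(e\rho)}{\rho^2}\,(e\rho)^{2b\delta/\kappa}.
\]
Since $\Lambda\ge2$, we have $2b\delta/\kappa\le1/220$, and so $2b\delta/\kappa\le\nu$ for large $C$. Summing over $i$ proves \eqref{eq:null}.

\medskip\noindent\underline{An energy for blocks in $S$}:
Fix $i\in S$ and drop the index. The functional
\[
\Psi(h)=\hE\big(\tfrac12h^2-Th\big)+\tfrac12\|f^*\|_p^2
\]
is convex on $H$. By (C1) and the bound on $\delta$,
\begin{equation}\label{eq:dev}
\big|\Psi(h)-\tfrac12\|h-f^*\|_p^2\big|\le\delta\big(\|h\|_H+\tfrac12\|h\|_H^2\big)\le\gamma^2\qquad\text{if }\|h\|_H\le20b\Lambda .
\end{equation}
Put $w=\sqrt{\bar\lambda}\,\theta$, $\kappa_s=\kappa\mathbf 1_{\{s\ge\tau\}}$, and $E_s(w)=\Psi(F(w))+\kappa_s|w|^2/2$. By homogeneity,
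\[
g=(1+\chi)F(w),\qquad\dot w=-\nabla E_s(w)+\xi,\qquad\xi=-\tfrac12\chi\nabla Q(w).
\]
On the ball $|w|^2\le40\Lambda$, the bound \eqref{eq:dev} applies to $F(w)$, and $|\xi|\le|\chi|b^2(40\Lambda)^{3/2}$. Recall that $|\chi|\le1/(C\sqrt t)$ and $t\ge t_0$. For large $C$ we therefore have, on this ball,
\begin{equation}\label{eq:xi}
t|\xi|^2\le4\gamma^2,\qquad|\xi|\sqrt{3R^2/\Lambda}\le\gamma^2,\qquad20b\Lambda|\chi|\le\gamma .
\end{equation}

\medskip\noindent\underline{The energy becomes small}:
Let $w^*=w(0)+v/\sqrt\Lambda$ and $D(s)=|w(s)-w^*|^2$, so that $D(0)\le R^2/\Lambda$. Suppose that $D\le3R^2/\Lambda$. Since $R/\Lambda\le1/2$, we have $|w^*|^2\le9\Lambda/4$ and $|w|^2\le6\Lambda$.

Let $h=F(w)+\partial F(w)(w^*-w)$. Expanding $F(w^*)$ around $w$ and around $w(0)$ gives
\[
\|h-\partial F(\theta(0))v\|_H\le\frac b2\Big(D+\frac{R^2}\Lambda\Big)\le\gamma .
\]
Hence $\|h-f^*\|_p\le2\gamma$ and $\|h\|_H\le bR+1$, and \eqref{eq:dev} gives $\Psi(h)\le3\gamma^2$. By the convexity of $\Psi$ and of $|\cdot|^2$, and by \eqref{eq:xi},
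\begin{equation}\label{eq:regret}
\tfrac12\dot D=\langle w^*-w,\nabla E_s(w)-\xi\rangle
\le\Psi(h)+\tfrac12\kappa|w^*|^2-E_s(w)+\gamma^2\le6\gamma^2-E_s(w).
\end{equation}
As $E_s\ge-\gamma^2$, we get $\dot D\le14\gamma^2$. Since $14\gamma^2t_0=R^2/\Lambda$, it follows that $D\le2R^2/\Lambda$ on $[0,t_0]$. Thus \eqref{eq:regret} holds on this whole interval. Integrating it shows that $E_s(w(s))\le13\gamma^2$ for some $s<t_0$.

\medskip\noindent\underline{The energy stays small}:
For almost every $s$,
\[
\tfrac d{ds}E_s(w)=-|\nabla E_s|^2+\langle\nabla E_s,\xi\rangle\le|\xi|^2/4 .
\]
If $\tau=t_0$, the energy also jumps at time $t_0$, by $\kappa|w(t_0)|^2/2\le3\gamma^2$. So $E_s\le17\gamma^2$ on $[t_0,t]$ for as long as $w$ stays in the ball $|w|^2\le40\Lambda$. During that time \eqref{eq:dev} gives
\[
\tfrac12\|F(w)-f^*\|_p^2+\tfrac12\kappa|w|^2\le18\gamma^2 .
\]
In particular $|w|^2\le36\Lambda$, so $w$ never leaves the ball. We conclude that $\|F(w(t))-f^*\|_p\le6\gamma$ and $\|F(w(t))\|_H\le18b\Lambda$. The last inequality in \eqref{eq:xi} now gives \eqref{eq:signal}.
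\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
We build a potential with one sharp peak and one sharp trough. The neurons reach these two points before the penalty matters, and the steep slopes keep them there afterwards.

\medskip\noindent\underline{The potential}:
Let $A=\max\{1,\ \max_{0\le l\le6}\sup|\psi^{(l)}|\}$ and $\psi_1=|\hat\psi(1)|$. Fix an odd integer $K$ with
\begin{equation}\label{eq:K}
\sqrt K>4(1+8A^2/\psi_1^2),\qquad K\ge60A/(\psi_1\epsilon),
\end{equation}
and define
\[
V(u)=\tfrac12(\cos u+\cos^Ku),\qquad V'(u)=-\tfrac12\sin u\,(1+K\cos^{K-1}u).
\]
Let $u_*=\arcsin K^{-1/2}$. The \emph{window} of the positive neurons is $I_+=[-u_*,u_*]$, and that of the negative neurons is $I_-=\pi+I_+$. Direct computation gives
\begin{equation}\label{eq:V}
|V|\le1,\qquad|V'|\le\tfrac12(1+\sqrt K),\qquad4V\cos u-V'\sin u\ge\tfrac12 .
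\end{equation}
Since $(1-1/K)^{K-1}\ge1/e$, we also have $|V'|\ge\sqrt K/4$ at the four endpoints of the windows.

The only zeros of $V'$ are $0$ and $\pi$, and both are simple. Hence there are $\nu_0\in(0,1/40]$ and $c_1>0$ such that every $\tilde V$ with $\|\tilde V-V\|_{C^2}\le\nu_0$ has the following properties. It has exactly two critical points, a maximum $u_+$ inside $I_+$ and a minimum $u_-$ inside $I_-$. Moreover,
\begin{equation}\label{eq:slope}
|\tilde V'(u)|\ge c_1\ell_\pm(u)\qquad(u\notin I_\pm),
\end{equation}
where $\ell_\pm(u)$ is the length of the arc from $u_\mp$ to $u$ that avoids $I_\pm$.

\medskip\noindent\underline{The alternative}:
The function $V$ has mean zero. By Assumption~\ref{as:psi}, there is a real trigonometric polynomial $\Pi$ of degree $K$ and mean zero with
\[
\int\Pi(z)\psi'(z-u)\,dz=V(u).
\]
Let $p_1\propto e^{\eta\Pi}$, so that $f_j^*=-\eta\Pi'$ and the other coordinates of $\f^*$ vanish. With $z=x_j$, put
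\[
G(u)=\E_p\psi'(z-u)=\langle f_j^*,\psi(\cdot-u)\rangle_p .
\]
As $\eta\to0$, $G/\eta\to V$ in $C^2$. Fix $\eta>0$ so small that \eqref{eq:alt} holds and $\|G/\eta-V\|_{C^2}\le\nu_0/2$.

The function $\cos^K$ is the characteristic function of a sum of $K$ independent random signs, whose sixth moment is at least $K^3$. So $|V^{(6)}(0)|\ge K^3/2$. On the other hand, $V(u)=-\int\Pi'(z)\psi(z-u)dz$ gives $|V^{(6)}(0)|\le A\|\Pi'\|_2$. Together with $p_1\ge1/2$ and $\|\Pi''\|_2\le K\|\Pi'\|_2$, this yields
\begin{equation}\label{eq:big}
\|\f^*\|_p\ge\frac{\eta K^3}{3A},\qquad
\SNR(\f^*)=\frac{\|\f^*\|_p^2}{\eta\|\Pi''\|_2}\ge\frac{\|\f^*\|_p}{\sqrt2K}\ge\frac{\eta K^2}{5A}.
\end{equation}

\medskip\noindent\underline{The good event}:
Let $\tilde V(u)=\eta^{-1}\hE\psi'(z-u)$. By Lemma~\ref{lem:conc}, for $n\ge C$, with probability at least $0.99$,
\[
\|\tilde V-V\|_{C^2}\le\nu_0\qquad\text{and}\qquad\delta_j\|\psi\|_H^2\le\psi_1^2/6 .
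\]
Put $\zeta=1/(100m)$. The initial angles of block $j$ are independent of the data. With conditional probability at least $0.99$, they all lie at distance at least $\zeta$ from the critical points $u_\pm$ of $\tilde V$. These events do not involve the schedule, and we assume them from now on.

\medskip\noindent\underline{The barrier}:
Consider block $j$, and write $g=\lambda F(\theta)$ and $M=\lambda|\theta|^2$. In polar coordinates, \eqref{eq:block} reads
\begin{equation}\label{eq:polar}
\dot r_a=2\sigma_ar_aG_t(u_a),\qquad\dot u_a=\sigma_aG_t'(u_a),\qquad
G_t(u):=\eta\tilde V(u)-\hE[g(z)\psi(z-u)].
\end{equation}
The radii stay positive. Since $\sup|g|\le AM$,
\begin{equation}\label{eq:pert}
|G_t-\eta\tilde V|\le A^2M,\qquad|G_t'-\eta\tilde V'|\le A^2M .
\end{equation}
Let $M_*=4\eta/\psi_1^2$. If $M\le2M_*$, then by \eqref{eq:K},
\[
|G_t'-\eta V'|\le\eta(1+8A^2/\psi_1^2)<\eta\sqrt K/4 .
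\]
Near the endpoints of its window, the velocity of a neuron then has the sign of $\sigma_aV'$, which points inward. Thus \emph{no neuron leaves its window while $M\le2M_*$}.

\medskip\noindent\underline{Entering the windows}:
Since $U=\eta\sum_a\sigma_ar_a^2\tilde V(u_a)\le2\eta|\theta|^2$, equation \eqref{eq:euler} gives $M(t)\le\lambda(0)e^{8\eta t}$. Set
\[
t_1=\frac2{\eta c_1}\log\frac{2\pi}\zeta,\qquad\text{so that}\qquad e^{8\eta t_1}=(200\pi m)^{16/c_1}.
\]
If $\lambda(0)\le1/(Cm^C)$ with $C$ large, then on $[0,t_1]$,
\begin{equation}\label{eq:smallM}
M\le\min\Big\{M_*,\ \frac{\eta c_1\zeta}{2A^2},\ \frac\eta{40A^2}\Big\}.
\end{equation}
For a neuron outside its window, $\ell=\ell_{\sigma_a}(u_a)$ is initially at least $\zeta$. By \eqref{eq:slope}, \eqref{eq:pert} and \eqref{eq:smallM}, it satisfies $\dot\ell\ge\eta c_1(\ell-\zeta/2)\ge\eta c_1\ell/2$ until the neuron enters the window. As $\ell<2\pi$, every neuron is in its window at time $t_1$.

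\medskip\noindent\underline{Staying in the windows}:
Let $N=\sum_a\sigma_ar_a^2\cos u_a$. The first Fourier coefficient of $F$ is $\hat\psi(1)\sum_a\sigma_ar_a^2e^{-\mathrm iu_a}$, and $F$ is real. Since $p_1\ge1/2$, at all times
\begin{equation}\label{eq:coer}
\|F\|_p\ge\psi_1|N|,\qquad\|F'\|_2\ge\psi_1|N| .
\end{equation}
When all neurons are in their windows, $N\ge|\theta|^2\cos u_*\ge\sqrt{2/3}\,|\theta|^2$. Then
\[
\hE g^2\ge\|g\|_p^2-\delta_j\|\psi\|_H^2M^2\ge\tfrac12\psi_1^2M^2 .
\]
As $\lambda Q=|\theta|^2\hE g^2/M$, equation \eqref{eq:euler} gives
\[
\tfrac d{dt}|\theta|^2\le4|\theta|^2\big(2\eta-\tfrac12\psi_1^2M\big)=2\psi_1^2|\theta|^2(M_*-M).
\]
Because $\lambda$ is non-increasing, $M$ has no upward jumps and does not increase while it exceeds $M_*$. Hence $M\le M_*$ from time $t_1$ up to the first exit of a neuron from its window. If that exit time were finite, we would have $M\le2M_*$ slightly beyond it, contradicting the barrier. So all neurons are in their windows for all $t\ge t_1$.

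\medskip\noindent\underline{Correlation with the target}:
Let $Z=\langle\f(\cdot,\theta),\f^*\rangle_p=\sum_a\sigma_ar_a^2G(u_a)$. We claim that
\begin{equation}\label{eq:ZN}
|Z(t)|\le12\eta K\,N(t)\qquad\text{for all }t\ge0 .
\end{equation}
For $t\ge t_1$, this follows from $|Z|\le2\eta|\theta|^2$ and $N\ge\sqrt{2/3}\,|\theta|^2$. On $[0,t_1]$, by \eqref{eq:pert} and \eqref{eq:smallM}, the functions $G$ and $G_t$ are within $\eta/20$ of $\eta V$, and their derivatives are within $\eta/20$ of $\eta V'$. By \eqref{eq:polar} and \eqref{eq:V},
\begin{align*}
\dot N&=\sum_ar_a^2\big(4G_t(u_a)\cos u_a-G_t'(u_a)\sin u_a\big)\ge\tfrac14\eta|\theta|^2,\\
|\dot Z|&=\Big|\sum_ar_a^2(4G_tG+G_t'G')(u_a)\Big|\le3\eta^2K|\theta|^2 .
\end{align*}
The paired initialization gives $N(0)=Z(0)=0$, and \eqref{eq:ZN} follows.

Finally, write $\f=\f(\cdot,\theta(t))$ for the whole critic. We have $\|\f\|_p\ge\|F\|_p$. Under $q$ the terms of $T_q\f$ are independent and centered, so also $\|T_q\f\|_q\ge\|F'\|_2$. Combining \eqref{eq:big}, \eqref{eq:coer} and \eqref{eq:ZN},
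\[
|\langle\f,\f^*\rangle_p|\le\frac{36A}{\psi_1K^2}\|\f\|_p\|\f^*\|_p,\qquad
|\SNR(\f)|\le\frac{60A}{\psi_1K}\,\SNR(\f^*).
\]
By \eqref{eq:K}, $\f$ is $\epsilon$-uninformative, and hence so is $\g(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
For $i\ne j$, the coordinate $z=x_i$ is uniform. Let $y_i=|\nabla U(\theta_i(0))|$. Keeping only the radial derivatives gives
\[
y_i^2\ge4\sum_ar_a^2\big(\hE\psi'(z-u_a)\big)^2,\qquad\text{so}\qquad\E y_i^2\ge4\|\psi'\|_2^2/n .
\]
Also $y_i\le b\delta_i$, so $\E y_i^4\le C/n^2$ by Lemma~\ref{lem:conc}. By the Paley--Zygmund inequality and the tail bound for $\delta_i$, there are constants $c_0,c,C$, depending only on $\psi$, such that the event
\[
\{y_i\ge c/\sqrt n,\quad\delta_i\le C/\sqrt n\}
\]
has probability at least $c_0$. These events are independent across $i\ne j$ and do not involve the schedule. By Hoeffding's inequality, at least $c_0(d-1)/2$ of them occur, with probability at least $1-e^{-c_0^2(d-1)/2}$.

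For such a block, Lemma~\ref{lem:evol}(a),(c) and Lemma~\ref{lem:bern} give
\[
\tfrac14y_i^2\min\{t,t_*\}\le U(\theta_i(t))=(\hE-\E_p)(F^\circ)'\le\delta_iB_m\|F^\circ\|_2 .
\]
Thus $\|F^\circ\|_2\ge c\min\{t,t_*\}/(B_m\sqrt n)$. Squaring and summing over these blocks proves the claim.
\end{proof}

\subsection{Proofs in Sections~\ref{sec:main} and~\ref{sec:gof}}

In this subsection $\phi=\|\f^*\|_p$, which depends only on $\psi$ and $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Proof of (i)}:
The function $f_j^*$ is a trigonometric polynomial of mean zero. So $f_j^*=\int\psi(\cdot-u)h(u)du$ for some trigonometric polynomial $h$. Let $v$ be obtained from $\theta_j(0)$ by multiplying the weight of neuron $a$ by $\sigma_ah(u_a)/2$. Then $|v|\le R:=\max\{1,\sup|h|\}$, and
\[
\partial F(\theta_j(0))v=\frac1m\sum_{a=1}^mh(u_a)\psi(\cdot-u_a).
\]
This is an unbiased estimate of $f_j^*$, with mean squared error at most $R^2\sup\psi^2/m$. Hence, for any $\gamma\in(0,1]$ and $m\ge C/\gamma^2$, Assumption~\ref{as:align} holds with $S=\{j\}$ with probability at least $0.98$. Note that $R$ does not depend on $\gamma$.

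Apply Theorem~\ref{thm:staged} with $\lambda=\bar\lambda$, $\tau=t_0$ and $\omega=0.04$. Under the first condition on $n$ we have $\rho^\nu\le e$. Under the second, $d\log^2(e\rho)\rho^{-1.995}$ is bounded by an absolute constant. In both cases the right side of \eqref{eq:null} is at most $\gamma^2$, once the constant in the condition on $n$ is large in terms of $\gamma$.

Let $\Delta=g_j-f_j^*$. By \eqref{eq:signal}, $\|\Delta\|_2\le10\gamma$ and $\|\Delta\|_H=O(1/\gamma)$. H\"older's inequality on the Fourier side gives
\[
\|\Delta'\|_2\le\|\Delta\|_2^{2/3}\|\Delta\|_H^{1/3}=O(\gamma^{1/3}).
\]
Therefore $\|\g-\f^*\|_p\le8\gamma$ and $\|T_q(\g-\f^*)\|_q=O(\gamma^{1/3})$, with constants depending only on $\psi$ and $\epsilon$. A small enough $\gamma=\gamma(\psi,\epsilon)$ makes $\g$ $\epsilon$-accurate.

\medskip\noindent\underline{Proof of (ii)}:
The hypothesis implies $d\ge C_m^2$. If $C_m$ is large, then with probability at least $0.9$ the events of Propositions~\ref{prop:trap} and~\ref{prop:noise} hold and $\delta_jB_m^2\le1/4$. Schedules with $\lambda(0)\le\lambda_m$ are covered by Proposition~\ref{prop:trap}. So let $\lambda(0)>\lambda_m$. The critic vanishes at $t=0$, so let $t>0$.

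Write $\f=\f(\cdot,\theta(t))$ and $F_j=F(\theta_j(t))$. Both $\|\f\|_p$ and $\|T_q\f\|_q$ are at least $W(t)$, whereas $|\langle\f,\f^*\rangle_p|\le\phi\|F_j\|_p$. It thus suffices to prove
\begin{equation}\label{eq:ratio}
\frac{\|F_j\|_p}{W(t)}\le\frac{CB_m}{\lambda_m}\,\rho\sqrt{\frac nd},
\end{equation}
because $\rho\sqrt{n/d}\le C_m^{-1/2}$. For $t\le t_*$, \eqref{eq:ratio} follows from Lemma~\ref{lem:evol}(c) and Proposition~\ref{prop:noise}.

Let $t>t_*$. Lemma~\ref{lem:evol}(a) gives $\frac12\hE g_j^2\le\hE g_j'$. Since $\|g_j\|_H\le\sqrt2B_m\|g_j\|_p$,
\[
\tfrac12\|g_j\|_p^2\le\phi\|g_j\|_p+\delta_j\big(\|g_j\|_H+\tfrac12\|g_j\|_H^2\big)\le(\phi+1)\|g_j\|_p+\tfrac14\|g_j\|_p^2 .
\]
Hence $\|F_j\|_p\le4(\phi+1)/\lambda(t)$. Moreover,
\[
\lambda(t)\,t_*\ge\frac{\min\{\lambda(0),1\}}{15b^2\rho}\ge\frac{\lambda_m}{15b^2\rho}.
\]
With Proposition~\ref{prop:noise}, these two bounds give \eqref{eq:ratio}.

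\medskip\noindent\underline{Proof of (iii)}:
Let $\f^{(j)}$ be the optimal critic for $p^{(j)}$. These $d$ fields are orthogonal in $L^2(q)$ and have a common norm $\phi_q$ there. Let $\mathcal E_j$ be the event $\|\hat\g-\f^{(j)}\|_{p^{(j)}}\le\phi/3$. By \eqref{eq:alt}, it implies $\|\hat\g-\f^{(j)}\|_q\le\phi_q/\sqrt3$. This is less than half the distance between any two of the fields, so the events $\mathcal E_j$ are disjoint. Therefore
\[
\frac1d\sum_j\Pr\nolimits_{p^{(j)}}[\mathcal E_j]\le\frac{(3/2)^n}d\sum_j\Pr\nolimits_q[\mathcal E_j]\le d^{\log(3/2)-1}\le0.1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Work on the events of Propositions~\ref{prop:trap} and~\ref{prop:noise}. If $\lambda(0)\le\lambda_m$, the error is at least $\sqrt{1-\epsilon^2}\,\phi\ge(1-\epsilon)\phi$. Otherwise let $t'=\min\{t_*,\ \epsilon\phi/(4b^2\lambda(0))\}$, so that $\lambda(0)t'\ge c\lambda_m$. For $t\le t'$, Lemma~\ref{lem:evol}(c) gives $\|g_j\|_p\le\epsilon\phi$, and the error is at least $(1-\epsilon)\phi$. For $t>t'$, the error is at least $\lambda(t)W(t)\ge c\lambda(t)t'B_m^{-1}\sqrt{d/n}$.
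\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Apply Theorem~\ref{thm:main}(i) with $\rho=d^{0.51}$ and (ii) with $\rho=1$, and condition on training. If $T_q\g=0$, the test never rejects. Otherwise it rejects when
\[
Y:=\sqrt{\alpha n_{\rm GoF}}\;\hat T/\|T_q\g\|_q>1 .
\]
Under $p$, the variable $Y$ has mean $\sqrt{\alpha n_{\rm GoF}}\,\SNR(\g)$ and variance at most $3\alpha/2$. Since $|p_1-1|\le1/2$, we have $\SNR(\f^*)\le1/2$, and hence $5\le\sqrt{\alpha n_{\rm GoF}}\,\SNR(\f^*)\le6$.

For the staged critic, $\E Y\ge4.9$, so $\Pr[Y\le1]\le1.5\alpha/3.9^2\le\alpha/10$. For any fixed weight and stopping time, $|\E Y|\le0.12$, so $\Pr[Y>1]\le1.5\alpha/0.88^2\le2\alpha$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bbel} E.~Boursier, M.~Bowditch, M.~Englert and R.~Lazi\'c. Favorability of loss landscape with regularization requires both large overparametrization and initialization. \emph{TMLR}, 2026. arXiv:2505.22578.
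\bibitem{boursier} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025. arXiv:2401.10791.
\bibitem{conic} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.}, 2022.
\bibitem{chizatbach} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{lazy} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{chwialkowski} K.~Chwialkowski, H.~Strathmann and A.~Gretton. A kernel test of goodness of fit. \emph{ICML}, 2016.
\bibitem{gorham} J.~Gorham and L.~Mackey. Measuring sample quality with Stein's method. \emph{NeurIPS}, 2015.
\bibitem{grathwohl} W.~Grathwohl, K.-C.~Wang, J.-H.~Jacobsen, D.~Duvenaud and R.~Zemel. Learning the Stein discrepancy for training and evaluating energy-based models without sampling. \emph{ICML}, 2020.
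\bibitem{hu} T.~Hu, Z.~Chen, H.~Sun, J.~Bai, M.~Ye and G.~Cheng. Stein neural sampler. arXiv:1810.03545, 2018.
\bibitem{ji} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{kolb} C.~Kolb, L.~Frost, B.~Bischl and D.~R\"ugamer. Differentiable sparsity via $D$-gating: simple and versatile structured penalization. arXiv:2509.23898, 2025.
\bibitem{kumar} A.~Kumar and J.~Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. arXiv:2402.09226, 2024.
\bibitem{group} J.~Li, T.~V.~Nguyen, C.~Hegde and R.~K.~W.~Wong. Implicit regularization for group sparsity. \emph{ICLR}, 2023.
\bibitem{liarora} Z.~Li and S.~Arora. An exponential learning rate schedule for deep learning. \emph{ICLR}, 2020.
\bibitem{liu} Q.~Liu, J.~Lee and M.~Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}, 2016.
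\bibitem{lyu} K.~Lyu, J.~Jin, Z.~Li, S.~S.~Du, J.~D.~Lee and W.~Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem{maennel} H.~Maennel, O.~Bousquet and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem{rcx} M.~Repasky, X.~Cheng and Y.~Xie. Neural Stein critics with staged $L^2$-regularization. \emph{IEEE Trans. Inform. Theory}, 2023. arXiv:2207.03406.
\bibitem{vaskevicius} T.~Va\v{s}kevi\v{c}ius, V.~Kanade and P.~Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019.
\bibitem{wei} C.~Wei, J.~D.~Lee, Q.~Liu and T.~Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem{woodworth} B.~Woodworth et al. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{xu} C.~Xu, P.~Lin, Z.~Zhou and Z.-Q.~J.~Xu. Weight decay and neuron condensation: a three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.
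\bibitem{yakovlev} K.~Yakovlev, A.~Markovich and N.~Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.
\bibitem{yeom} T.~Yeom, T.~Ha and J.~Lee. Over-alignment vs over-fitting: the role of feature learning strength in generalization. \emph{ICML}, 2026. arXiv:2602.00827.
\end{thebibliography}

\appendix
\section{Proofs of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By (C1), the functionals $h\mapsto T_ih(x)$ and $h\mapsto h(x)$ have representers $\xi_x,k_x\in H_i$ of norm at most one. The two deviations in the definition of $\delta_i$ are bounded by $\|(\hE-\E_p)\xi_x\|_{H_i}$ and by the Hilbert--Schmidt norm of $(\hE-\E_p)(k_x\otimes k_x)$. Each is the norm of a centered average of $n$ i.i.d.\ vectors in the unit ball of a Hilbert space. Its second moment is at most $1/n$, and changing one sample changes it by at most $2/n$. McDiarmid's inequality and a union bound complete the proof.
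\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
Both arguments are classical in nature. The first is in the style of Tur\'an's power sum method, and the second in that of the Bernstein--Walsh lemma. Write $J=2m$, $c_a=\sigma_ar_a^2$ and $\zeta_a=e^{-\mathrm iu_a}$. Then
\[
\hat F(k)=\hat\psi(k)\mu_k,\qquad\mu_k=\sum_{a=1}^Jc_a\zeta_a^k .
\]
Since $F$ is real, it is enough to consider $k\ge1$.

Let $P_k$ be the polynomial of degree less than $J$ that interpolates $\zeta^{k-1}$ at $\zeta_1,\dots,\zeta_J$, counted with multiplicity. In Newton's formula, the divided difference of order $l$ has modulus at most $\binom{k-1}l\le k^l$. The coefficients of $\prod_{a\le l}(\zeta-\zeta_a)$ have absolute sum at most $2^l$. So the coefficients of $P_k$ have absolute sum at most $J(2k)^{J-1}$. From $\mu_k=\sum_ac_a\zeta_aP_k(\zeta_a)$ we obtain
\[
|\mu_k|\le J(2k)^{J-1}\max_{1\le l\le J}|\mu_l|\le\frac{J(2k)^{J-1}}{\min_{1\le l\le J}|\hat\psi(l)|}\,\|F^\circ\|_2 .
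\]
Because $\hat\psi(k)$ decays faster than any power of $k$, a finite $B_m$ exists. The bound on $\|F\|_H$ follows from $\|F\|_H^2=4|\hat F(0)|^2+\|F^\circ\|_H^2$.

For $\psi(z)=3/(5-4\cos z)$ we have $\hat\psi(k)=2^{-|k|}$. Define
\[
\mathcal A(\zeta)=\sum_{k\ge1}\hat F(k)\zeta^{k-1}=\sum_a\frac{c_a\zeta_a/2}{1-\zeta_a\zeta/2},\qquad
\mathcal B(\zeta)=\prod_a\frac{\zeta-\bar\zeta_a/2}{1-\zeta_a\zeta/2}.
\]
The quotient $\mathcal A/\mathcal B$ is analytic on $|\zeta|>1/2$, including at infinity. Its quadratic mean on the circle of radius $r=1+1/J$ is therefore at most its quadratic mean on the unit circle, where $|\mathcal B|=1$. On $|\zeta|=r$,
\[
|\mathcal B|\le\Big(\frac{r-1/2}{1-r/2}\Big)^J=\Big(\frac{1+2/J}{1-1/J}\Big)^J\le4e^2<30 .
\]
Hence $\sum_{k\ge1}r^{2(k-1)}|\hat F(k)|^2\le900\|F^\circ\|_2^2$. Since $(1+k^2)^3\le CJ^6r^{2(k-1)}$ for all $k\ge1$, we can take $B_m=Cm^3$.
\end{proof}

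\end{document}
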